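# Most uniform path partitioning in subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence of $n$ positive reals is to be split into $p$ consecutive blocks so that the largest and smallest block sums are as close as possible. The bound on record for this problem, posed in 1993, is $O(pn^2)$. We solve it with $O(n^{7/4+\varepsilon})$ arithmetic operations, for every $p$ and every fixed $\varepsilon>0$. The algorithm is deterministic and finds all Pareto optimal pairs of smallest and largest block sums. We prove that there are $O(n^{3/2}\log^2 n)$ such pairs.

*Keywords:* Partition; Balanced optimization; Pareto frontier; Parametric search

## 1. Introduction

Let $x_1,\ldots,x_n$ be positive reals with prefix sums $0=y_0<y_1<\cdots<y_n$. Let $2\le p\le n$ be an integer, and put $\mu=y_n/p$. We call the indices $0,\ldots,n$ *points*. A pair $(v,w)$ of points with $v<w$ is a *link* of *length* $y_w-y_v$. A *$j$-path* from $s$ to $t$ is a sequence $s=v_0<v_1<\cdots<v_j=t$, and its *triple* is $(s,t,j)$. The partitions of the sequence into $p$ nonempty consecutive blocks are then the $p$-paths from $0$ to $n$, and the block sums are the link lengths.

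A pair $(L,U)$ is *feasible* if some such partition has all its block sums in $[L,U]$. It is a *Pareto pair* if, in addition, no other feasible pair $(L',U')$ has $L'\ge L$ and $U'\le U$. We want a feasible pair that minimizes $U-L$.

This is the *most uniform path partitioning* problem of Lucertini, Perl and Simeone [10]. Their motivation was to merge the gray levels of an image into $p$ classes with nearly equal pixel counts. They showed that a given pair can be tested for feasibility, and a partition produced, in $O(n)$ time. The bound for their optimization algorithm, as quoted by Ho, Tamir and Wu [8], is $O(pn^2)$, and we know of no later improvement. Bárány and Grinberg [3] proved that $U-L\le\max_i x_i$ can always be achieved, by an algorithm taking $O(pn^3)$ steps.

Other standard measures of imbalance are now well understood. The largest block sum can be minimized in $O(n)$ time [7]. For the $L_k$ deviation from $\mu$ with $k\ge1$, Ho, Tamir and Wu [8] obtained $O(pn)$ from the Monge property, and the Monge path algorithm of Chi and Lian [5] lowers this to $O(n\log n)$. Each of these problems reduces to a search for one parameter. The range $U-L$ depends on two, and there can be $\Omega(n)$ Pareto pairs (Section 5). Even one linear-time test per pair therefore takes quadratic time.

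We show that there are $O(n^{3/2}\log^2n)$ Pareto pairs, and that all of them can be found in $O(n^{7/4+\varepsilon})$ time for any fixed $\varepsilon>0$. Arithmetic operations and comparisons on reals count as one step each. Section 2 contains the main structural fact: in a small box of pairs $(L,U)$, the links whose admissibility varies can be replaced by $O(n\log n)$ subpaths. Section 3 computes when each subpath is usable, and Section 4 sweeps each box in nearly linear time.

The last section treats other objectives and gives a nearly linear bound when the ratio of the largest to the smallest term is bounded.

## 2. Covering the Pareto pairs with few subpaths

Let $r$ be the power of two with $\sqrt n\le r<2\sqrt n$.

**Definition 1.** Let $0\le L_1<L_2<\mu<U_1<U_2$ and $D=U_1-L_2$. The box $[L_1,L_2]\times[U_1,U_2]$ is *thin* if $U_2-U_1\le D/(20r)$ and at least one of the following holds:
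$$L_2\le \frac{\mu}{2n},\qquad L_2-L_1\le \frac{\min\{D,L_2\}}{20r}.$$
A link is *safe* if its length lies in $[L_2,U_1]$.

**Lemma 1.** *Unless $(\mu,\mu)$ is feasible, we can find in $O(n^{3/2}\log^2n)$ time a set of $O(\sqrt n\log n)$ thin boxes that contains all Pareto pairs.*

**Proof.** Let $\mu+d$ be the least possible largest block sum, found by [7]. Then $d>0$. The deviations of the block sums from $\mu$ add up to zero, so a partition with extreme sums $L$ and $U$ satisfies
$$\mu-L\le p(U-\mu),\qquad U-\mu\le p(\mu-L).$$
In particular $(\max\{0,\mu-pd\},\mu+d)$ is feasible. It follows that every Pareto pair has
$$d/p\le \mu-L\le pd,\qquad d\le U-\mu\le p^2d .$$

Put $\gamma=1+1/(20r)$ and $m_k=\mu+d\gamma^k$ for $0\le k\le K$, where $K$ is least with $\gamma^K\ge p^2$. Cut the range $[\max\{0,\mu-pd\},\mu-d/p]$ at all numbers $\mu-\gamma^i d/p$ and $\gamma^i\mu/(2n)$, $i\ge0$, that lie in it. This gives $O(r\log n)$ intervals $[L_1,L_2]$, and every box $[L_1,L_2]\times[m_{k-1},m_k]$ is thin.

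For each interval end $L$, let $k(L)$ be the least $k\ge1$ with $(L,m_k)$ feasible, or $K$ if there is none. It is found by binary search with the test of [10], and it is nondecreasing in $L$. A Pareto pair with $L\in[L_1,L_2]$ has $m_{k(L_1)-1}\le U\le m_{k(L_2)}$. So we keep only the boxes with $k(L_1)\le k\le k(L_2)$. Their number telescopes to $O(r\log n)$. $\square$

**Lemma 2.** *For a thin box we can list, in $O(n\log^2n)$ time, families $\mathcal A$ and $\mathcal B$ of $O(n\log n)$ triples with the following properties.*

(a) *Each $(s,t,j)\in\mathcal A$ has $y_t-y_s\ge (j-1)U_2+L_2$. Each $(s,t,j)\in\mathcal B$ has $y_t-y_s\le (j-1)L_1+U_1$.*

(b) *If $(L,U)$ is a feasible pair in the box, then some $p$-path from $0$ to $n$ with lengths in $[L,U]$ is a concatenation of safe links and of subpaths with triples in $\mathcal A\cup\mathcal B$.*

**Proof.** *Grids.* For $P\ge h>0$, a *grid of period $P$ and mesh $h$* is a partition of the real line into half-open intervals, called cells, that is invariant under translation by $P$. Every cell must have length at least $h$, and every cell containing some $y_v$ must have length at most $2h$.

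To build one, sort the residues of the $y_v$ modulo $P$ and start with the boundary $z=0$. While $P-z\ge2h$, let $z'$ be the least residue that is at least $z$ (or $P$ if there is none), and take $\min\{\max\{z+h,z'\},P-h\}$ as the next boundary. This gives $O(n)$ cells per period. In our uses $y_n/P\le 2n^2$, so the residues are found by binary search and the construction takes $O(n\log n)$ time.

The *upper grid* has period $U_1$ and mesh $h=D/5$. Number its cells consecutively. Let $q$ be the number of cells per period and $G(v)$ the number of the cell containing $y_v$. Call a link $(v,w)$ *long* if $G(w)-G(v)\ge q$. The number $y_v+U_1$ lies in cell $G(v)+q$, which has length at most $2h$. Hence long links have length greater than $U_1-2h$, and all other links have length less than $U_1$.

Suppose first that $L_2>\mu/(2n)$. The *lower grid* has period $L_2$ and mesh $h'=\min\{D,L_2\}/5$, and $q'$ and $G'$ are defined as above. Call $(v,w)$ *short* if $G'(w)-G'(v)\le q'$. Short links have length less than $L_2+2h'$, and all other links have length at least $L_2$.

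If instead $L_2\le\mu/(2n)$, let the lower cells be the maximal sets of consecutive points in which neighbors are less than $L_2$ apart. Call a link *short* if it stays in one lower cell. Short links then have length less than $\mu/2<U_1-2h$, and all other links have length at least $L_2$.

In both cases no link is both long and short, and a link that is neither is safe. The first and last points of an upper cell are called *upper corners*. The first and last points of the intersection of an upper and a lower cell are called *lower corners*. Each lower cell contains $O(1)$ lower corners, because $h'\le h$ in the first case and $h\ge\mu/10$ in the second.

*Moving the cuts.* Take a $p$-path from $0$ to $n$ with lengths in $[L,U]$. A *long run* is a maximal subpath of long links, and a *short run* is defined likewise. We change the path in two steps, never moving $0$ or $n$.

First, move the initial point of each long run to the last point of its upper cell, and the final point of the run to the first point of its upper cell. Long links stay long and do not grow. The other links do not become long and do not shrink. So all lengths remain in $[L,U]$.

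Second, consider the short runs of the new path. Move the initial point of each as far left as possible, and its final point as far right as possible, without changing either of the two cells of the point. Short links stay short and do not shrink. The other links do not become short and do not grow. Again all lengths remain in $[L,U]$. A point shared with a long run does not move, since the first step already pushed it to the end of its upper cell in the same direction.

Now long runs begin and end at upper corners, short runs begin and end at lower corners, and all remaining links are safe.

*Splitting the long runs.* Call a triple $(s,t,j)$ with $s<t$ *aligned* if
$$1\le j\le4r\quad\text{and}\quad G(t)-G(s)-jq\in\{0,1\}. \tag{1}$$
Every subpath of a long run with at most $4r$ links has an aligned triple. Indeed, the difference in (1) is nonnegative because the links are long. It is at most $1$ because $y_t\le y_s+jU_2\le y_s+jU_1+h$ and cells have length at least $h$. Moreover, an aligned triple satisfies (a), since
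$$y_t-y_s>jU_1-2h\ge (j-1)U_2+U_1-3h\ge(j-1)U_2+L_2 .$$

For $R=1,2,4,\ldots,r$ we define a set $Z_R$ of points. For each integer $a$ with $\lfloor a/q\rfloor$ divisible by $R$, consider the $R$ sets
$$W_i(a)=\{v: G(v)-a-iq\in\{0,1\}\},\qquad 0\le i<R,$$
and put a smallest one into $Z_R$. Every integer has exactly one representation $a+iq$ of this kind. The sizes of all these sets therefore add up to $2(n+1)$, and
$$|Z_R|\le 2(n+1)/R. \tag{2}$$
We compute $Z_R$ in $O(n\log n)$ time by listing only the nonempty sets.

Any $2R$ consecutive points $v_0,v_1,\ldots$ of a long run include a point of $Z_R$. To see this, choose $0\le i_0<R$ so that $a=G(v_0)+i_0q$ has $\lfloor a/q\rfloor$ divisible by $R$. By (1), $v_{i_0+i}\in W_i(a)$ for every $i<R$.

Let $\mathcal A$ consist of the aligned triples $(s,t,j)$ of two kinds:

1. for some $R$ we have $j\le4R$, one of $s,t$ is in $Z_R$, and the other is an upper corner;
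2. both $s$ and $t$ are in $Z_r$.

Given $j$ and one end, (1) leaves two cells for the other end. By (2) there are thus $O(n)$ triples of the first kind for each $R$. Given both ends, (1) leaves at most two values of $j$, so there are $O(n^2/r^2)=O(n)$ triples of the second kind.

For a long run with $k$ links, take the largest $R\le r$ with $2R\le k+1$. If $R<r$, then $k<4R$, and we split the run at one point of $Z_R$. If $R=r$, we split it at all its points in $Z_r$, which leaves pieces of at most $2r$ links. Every nonempty piece has its triple in $\mathcal A$.

*Splitting the short runs.* If $L_2>\mu/(2n)$, build $\mathcal B$ in the same way from the lower grid and the lower corners, with $\{0,-1\}$ in place of $\{0,1\}$. Subpaths of short runs with $j\le 4r$ links are aligned because $jL_1\ge jL_2-h'$. Property (a) holds because
$$y_t-y_s<jL_2+2h'\le (j-1)L_1+L_2+3h'\le (j-1)L_1+U_1 .$$

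If $L_2\le\mu/(2n)$, every short run stays in one lower cell. Let $\mathcal B$ contain all $(s,t,j)$ in which $s<t$ are lower corners of the same lower cell and $1\le j\le t-s$. There are $O(n)$ such triples, and each has $y_t-y_s<\mu/2<U_1$. $\square$

## 3. Computing the bottleneck values

For $\eta\in\{0,1\}$ and $\lambda\ge0$, define the greedy step
$$g_\lambda(v)=\eta+\max\{w\le n: y_w-y_v\le\lambda\},\qquad g_\lambda(n+1)=n+1 .$$
It is nondecreasing in $v$ and in $\lambda$. For $\lambda>0$, we write $\lambda^-$ in place of $\lambda$ when the inequality $y_w-y_v\le\lambda$ is to be strict. For $s<t\le n+\eta$ and $j\ge1$, let
$$\theta_\eta(s,t,j)=\min\{\lambda\ge0: g_\lambda^j(s)\ge t\}.$$

By the usual greedy argument, $\theta_0(s,t,j)$ is the least possible largest length on a path from $s$ to $t$ with at most $j$ links. Similarly, $\theta_1(s,t+1,j)$ is the greatest possible smallest length on a $j$-path from $s$ to $t$, or $0$ if there is no such path. Note that $\theta_\eta(s,t,j)$ is either $0$ or the length of a link with both ends in $[s,t]$.

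The next proof combines the folklore division into small and large jumps with Megiddo's parametric search [12], applied recursively in the manner of Schieber [13].

**Lemma 3.** *For fixed $\varepsilon>0$, any $Q=O(n^2)$ values $\theta_\eta(s,t,j)$ can be computed in $O(n^{1+\varepsilon}\sqrt Q)$ time.*

**Proof.** Fix $\eta$ and put $B=\min\{n,\lceil\sqrt Q\rceil\}$. A *trace* for $(s,t,j)$ at $\lambda$ or $\lambda^-$ returns the largest $i<j$ with $g^i(s)<t$, together with $g^i(s)$. One more step of $g$ then decides whether $\theta(s,t,j)\le\lambda$, or whether $\theta(s,t,j)<\lambda$, respectively.

Consider the forest with an arc from $v$ to $g_\lambda(v)$ whenever $v<g_\lambda(v)\le v+B$. Let $\lambda_0<\lambda_1<\cdots$ consist of $0$, the lengths of the links $(v,w)$ with $w-v\le B+1$, and one number greater than $y_n$. The forest is constant on each interval $[\lambda_k,\lambda_{k+1})$, and it undergoes $O(nB)$ changes as $\lambda$ increases.

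Store the forest as a dynamic tree [14]. A change, or a search along a root path by point or by depth, takes $O(\log n)$ amortized time. At a root, $g$ either stays fixed or advances by more than $B$, and we evaluate it by binary search. Hence a trace in the current forest costs $O((1+(t-s)/B)\log n)$. A batch of $Q$ traces, sorted by $\lambda$, costs
$$O((nB+Qn/B)\log n)=O(n\sqrt Q\log n). \tag{3}$$

With $O(\log n)$ batches, simultaneous binary searches locate each required value in its interval $[\lambda_k,\lambda_{k+1})$. We pass through the forests once more and finish each value when its interval is reached.

Fix this interval. The *clamp* of a number is the point of $[\lambda_k,\lambda_{k+1}]$ nearest to it. Put $f=\lceil n^{\varepsilon/3}\rceil$. By recursion on $d$, we compute the clamp of $\theta=\theta(s,t,j)$ for any triple with $t-s\le Bf^d$.

Two traces detect the cases $\theta\le\lambda_k$ and $\theta\ge\lambda_{k+1}$. If $d=0$, one of these must hold. Otherwise $\theta$ is interior to the interval. We can then decide whether $\theta\ge\lambda$ from the clamp of $\lambda$ and at most one trace.

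We follow the iterates of $s$ under $g=g_\theta$, using the equivalence
$$g^i(v)\ge w\iff\theta\ge\theta(v,w,i).$$
Let $v<t$ be the current iterate, and put $m=\min\{t,v+Bf^{d-1}\}$. A binary search finds the largest $i\ge0$ with $g^i(v)<m$, and a second one finds $w=g^i(v)$. They use $O(\log n)$ recursive calls at level $d-1$. A third binary search, on the explicit values $\theta(w,w',1)=y_{w'-\eta}-y_w$, finds $w'=\min\{t,g(w)\}\ge m$. We continue from $w'$ and reach $t$ within $f$ rounds.

Let $\lambda$ be the largest of the values $\theta(v,w,i)$ with $i\ge1$ and $\theta(w,w',1)$ selected in these rounds. Each of them is at most $\theta$, and $g_\lambda^j(s)\ge t$ by monotonicity. So $\lambda=\theta$. As $\theta$ is interior, it is also the largest of their clamps.

The cost satisfies $C_0=O(\log n)$ and $C_d=O(f\log n)(C_{d-1}+f^d\log n)$. The least $d$ with $Bf^d\ge n+1$ is $O(1/\varepsilon)$, and for this $d$,
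$$C_d=O(f^{d+1}\log^{d+1}n)=O(n^{1+\varepsilon}/B).$$
Multiplying by $Q$ proves the lemma. $\square$

Fix a balanced binary tree whose leaves are the points in order. Each internal node $\nu$ has a left and a right half. Its *divider* $M_\nu$ is a real number strictly between the $y$-values of the two halves. Two points are *separated* at their lowest common ancestor.

**Definition 2.** Given $0<L_2\le U_1$, a *shortcut* is a triple $(s,t,j)$ with numbers $0<\ell\le L_2$ and $u\ge U_1$, and with a *witness*, which is a $j$-path from $s$ to $t$ with lengths in $[\ell,u]$. Of the witness we store only the link that crosses the divider separating $s$ and $t$, and the position of that link. The shortcut is *available* at $(L,U)$ if $L\le\ell$ and $u\le U$. A pair with $L\le L_2$ and $U\ge U_1$ is *realized* if safe links and available shortcuts can be concatenated to give the triple $(0,n,p)$.

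We turn the triples of Lemma 2 into shortcuts.

- For $(s,t,j)\in\mathcal A$, put $\ell=L_2$ and $u=\max\{U_1,\theta_0(s,t,j)\}$, and discard the triple if $u>U_2$. The witness takes $j-1$ steps of $g_u$ with $\eta=0$ and then goes to $t$. By Lemma 2(a), its lengths are at least $L_2$.
- For $(s,t,j)\in\mathcal B$, put $\ell=\min\{L_2,\theta_1(s,t+1,j)\}$ and $u=U_1$, and discard the triple if $\ell<L_1$ or $\ell=0$. The witness takes $j-1$ steps of $g_{\ell^-}$ with $\eta=1$ and then goes to $t$. By Lemma 2(a), its lengths are at most $U_1$.

In both cases one trace finds the crossing link. By Lemma 2(b), every feasible pair in the box is realized.

## 4. Sweeping a box

Fix $0<L_2\le U_1$ and $N$ shortcuts, and put $\Lambda=\log(n+N)$. We let $L$ and $U$ increase, and halve the sequence of changes recursively, as in Eppstein's offline method [6]. This requires a small description of the paths between a few given points.

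Our description of a reachable set by an interval and a label is adapted from Bringmann, Künnemann and Nusser [4] and goes back to Alt and Godau [2]. The offline reachability algorithms of [4] and [9] take polynomial time per update and do not count links. We need polylogarithmic time and exactly $p$ links.

An *$(L,U)$-curve* is a continuous piecewise linear function on a closed interval, with slopes in $[1/U,1/L]$, that takes integer values only at the numbers $y_v$. A $j$-path from $s$ to $t$ with lengths in $[L,U]$ gives, by interpolation, a curve from $(y_s,0)$ to $(y_t,j)$. Conversely, the places where such a curve is integral form such a path. Curves may be restricted, shifted vertically by integers, and joined where they meet. This plays the role of path swapping in Monge graphs [1].

**Lemma 4.** *Let $z_1\le z\le z_2$. Suppose that curves join $(y_v,0)$ to $(M,z_1)$ and to $(M,z_2)$. Suppose also that a third curve is defined between $y_v$ and $M$, and that its value at $M$ is congruent to $z$ modulo $1$. Then a curve joins $(y_v,0)$ to $(M,z)$.*

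**Proof.** Shift the third curve so that its value at $M$ is $z$. If its value at $y_v$ is nonnegative, it meets the second curve. Otherwise it meets the first. Join the two curves at a meeting point. $\square$

**Definition 3.** A *summary* for a set $T$ of points stores the following at each internal node $\nu$ containing a point of $T$:

- a closed, possibly empty, interval $I_\nu(v)$ for each $v\in T$ in $\nu$;
- a list of *portals* $(\phi,\alpha,\beta)$, where $0\le\phi<1$, and $\alpha$ and $\beta$ are points in the left and right halves of $\nu$, respectively.

Its *size* is the total number of intervals and portals. It is *sound* for $(L,U)$ if two conditions hold. For each end $z$ of $I_\nu(v)$, an $(L,U)$-curve joins $(y_v,0)$ to $(M_\nu,z)$. For each portal of $\nu$, some $(L,U)$-curve on $[y_\alpha,y_\beta]$ passes through $(M_\nu,\phi)$.

Let $s<t$ in $T$ be separated at $\nu$. The summary *certifies* $(s,t,j)$ if some portal of $\nu$ and some integer $k$ satisfy
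$$\alpha\le s,\qquad t\le\beta,\qquad k+\phi\in I_\nu(s),\qquad k-j+\phi\in I_\nu(t). \tag{4}$$

Applying Lemma 4 on both sides of the divider shows that a sound summary certifies only triples of paths with lengths in $[L,U]$.

**Lemma 5.** *In $O(n\Lambda^2)$ time we can build a summary of size $O(n\Lambda)$ for the set of all points that is sound for $(L_2,U_1)$ and certifies every safe link.*

**Proof.** Consider the safe links between a point $v$ and the other half of a node $\nu$. Shift their curves to have value $0$ at $y_v$, and let $I_\nu(v)$ be the interval spanned by their values at $M_\nu$. Its ends come from the links of least and greatest length, which binary search finds.

Make a portal from the fractional part $\phi$ of each end. Let $\alpha$ be the least $s$ in the left half with $\phi\in I_\nu(s)$, and let $\beta$ be the greatest $t$ in the right half with $\phi-1\in I_\nu(t)$. A scan of the sorted ends with a heap computes these labels.

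The segments from $(y_\alpha,0)$ to $(M_\nu,\phi)$ and on to $(y_\beta,1)$ have admissible slopes, so the summary is sound. If a safe link $(s,t)$ is separated at $\nu$, then $I_\nu(s)$ and $I_\nu(t)+1$ intersect. Their intersection contains an end of one of them, and its portal satisfies (4) with $k=0$ and $j=1$. $\square$

**Lemma 6.** *Let a summary of size $m$ for $T$ be sound for $(L,U)$. Let $F$ be a set of shortcuts available at $(L,U)$ with ends in $T$, and let $T'\subseteq T$. In $O((m+|F|)\Lambda^2)$ time we can build a sound summary for $T'$ of size $O(|T'|\Lambda^2)$. It certifies every triple with ends in $T'$ that is a concatenation of previously certified triples and members of $F$.*

Here, as in all our uses, $m$ is polynomial in $n+N$.

**Proof.** At each node $\nu$, sort the portals by $\phi$ and build a balanced binary tree on the list. Call the set of portals below a vertex of this tree a *group*. Any two groups are nested or disjoint.

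For a point $v$ and an integer $k$, the portals $c$ with $k+\phi_c\in I_\nu(v)$ form a contiguous sublist. Except for at most two values of $k$, this sublist is empty or is the whole list. So the set of all such pairs $(c,k)$ is a union of $O(\Lambda)$ products $J\times[k_1,k_2]$, where $J$ is a group. We call these products the *pieces* of $v$ at $\nu$.

*An auxiliary graph.* We build a weighted digraph $H$ whose vertices include $T$ and the portals. For a piece of a point $v$ in the left half, connect $v$ to every $c\in J$ with $\alpha_c\le v$, once with weight $k_1$ and once with weight $k_2$.

To do this compactly, give each group a chain with one vertex per portal, in order of decreasing $\alpha$. Each chain vertex has arcs of weight $0$ to its portal and to the next chain vertex. Then $v$ needs only two arcs, to the first chain vertex with $\alpha\le v$.

Symmetrically, for a piece of a point $v$ in the right half, connect every $c\in J$ with $\beta_c\ge v$ to $v$, with weights $-k_1$ and $-k_2$.

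Finally, take $(s,t,j)\in F$, separated at $\nu$. Let its witness curve, started at height $0$, have value $k+\phi$ at $M_\nu$, with $k$ integral and $0\le\phi<1$. Add to $\nu$ a portal $c$ with this $\phi$, an arc $(s,c)$ of weight $k$, and an arc $(c,t)$ of weight $j-k$.

The graph has size $O((m+|F|)\Lambda)$. Place each point $v$ at $(y_v,0)$ and each portal at $(M_\nu,\phi)$. By Lemma 4, a path of weight $k$ between two of these vertices yields a curve from the first position to the second position raised by $k$. In particular, $H$ is acyclic.

*New intervals and labels.* For each $\nu$, work in the part of $H$ built for $\nu$ and its descendants.

- For $s$ in the left half, let $I'_\nu(s)$ span the values $k+\phi_c$ over all paths of weight $k$ from $s$ to portals $c$ of $\nu$.
- For $t$ in the right half, let $I'_\nu(t)$ span the values $\phi_c-k$ over all paths of weight $k$ from portals $c$ of $\nu$ to $t$.
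- For a portal $c$ of $\nu$, let $\alpha'_c$ be the least point that reaches it and $\beta'_c$ the greatest point that it reaches. Drop $c$ if either does not exist.

Passes in topological order compute all this in time linear in the size of the part. Each arc belongs to $O(\Lambda)$ parts, so the time bound holds. The result is sound by the previous paragraph.

For each previously certified triple $(v,w,i)$, and for each member $(v,w,i)$ of $F$, there are paths in $H$ from $v$ to $w$ of weight at most $i$ and of weight at least $i$. Consider a concatenation $(s,t,j)$ of such triples, with $s$ and $t$ separated at $\nu$. Exactly one of its triples is separated at $\nu$, and the others are separated at descendants of $\nu$. Let $c$ and $k$ be the portal and the integer belonging to that triple, and let $i$ links precede it.

There are paths from $s$ to $c$ of weight at most, and of weight at least, $i+k$. There are paths from $c$ to $t$ of weight at most, and of weight at least, $j-i-k$. Hence the new data satisfy (4) with the portal $c$ and the integer $i+k$.

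*Pruning.* Keep only the intervals of points in $T'$, and form groups and pieces for the new data. For each piece $J\times[k_1,k_2]$ of a point $s$ in the left half, keep one portal that maximizes $\beta'$ among the portals of $J$ with $\alpha'\le s$. For each piece of a point $t$ in the right half, keep one portal that minimizes $\alpha'$ among those of its group with $\beta'\ge t$. Delete all other portals. Each point lies in $O(\Lambda)$ nodes, so the size is now $O(|T'|\Lambda^2)$.

Suppose that $c$ and $k$ certified $(s,t,j)$ before the deletion. Then $(c,k)$ lies in a piece of $s$ with some group $J$, and $(c,k-j)$ lies in a piece of $t$ with some group $J'$. The groups share $c$, so they are nested. Suppose $J\subseteq J'$, and let $c^*$ be the portal kept for $s$ and $J$. Then $\alpha'_{c^*}\le s$ and $\beta'_{c^*}\ge\beta'_c\ge t$. Also, $(c^*,k)$ and $(c^*,k-j)$ lie in the same two pieces. Thus (4) still holds. The case $J'\subseteq J$ is symmetric. $\square$

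We now use the two-threshold walk familiar from balanced optimization [11].

**Lemma 7.** *In $O((n+N)\Lambda^5)$ time we can list at most $N+1$ feasible pairs that include every realized Pareto pair.*

**Proof.** Rank the shortcuts once by $\ell$ and once by $u$, obtaining the values $\ell_1\le\cdots\le\ell_N$ and $u_1\le\cdots\le u_N$. Put $u_0=U_1$, and $\ell_a=L_2$ for $a>N$. In *state* $(a,b)$, a shortcut is *active* if its first rank exceeds $a$ and its second rank is at most $b$.

A *test* in this state must answer yes if safe links and active shortcuts concatenate to $(0,n,p)$. It may answer yes only if $(\ell_{a+1},u_b)$ is feasible. We start in state $(0,0)$. After a yes, we output $(\ell_{a+1},u_b)$ and increase $a$ by one. After a no, we increase $b$ by one. We stop when $a$ or $b$ exceeds $N$, so there are at most $2N+1$ tests.

Let $(L,U)$ be a realized Pareto pair. Let $a^*$ shortcuts have $\ell<L$, and let $b^*$ have $u\le U$. The answer is yes in every state $(a,b^*)$ with $a\le a^*$. Therefore the walk receives a yes in some state $(a^*,b)$ with $b\le b^*$. The feasible pair output there has $\ell_{a^*+1}\ge L$ and $u_b\le U$, so it equals $(L,U)$.

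It remains to implement the tests. Consider a block of $k$ consecutive tests starting in state $(a,b)$, where $k$ is a power of two. A shortcut is *pending* if its first rank is in $(a,a+k]$ or its second rank is in $(b,b+k]$. It is *settled* if it is active and not pending. Let $T$ consist of $0$, $n$ and the ends of the pending shortcuts.

The block receives a summary for $T$ of size $O(k\Lambda^2)$ that is sound for $(\ell_{a+k+1},u_b)$. This summary certifies every concatenation of safe links and settled shortcuts with ends in $T$. For the whole walk we take the least $k\ge2N+1$. No shortcut is settled then, and Lemmas 5 and 6 provide the summary.

If $k>1$, we process the two halves in turn. When a half begins, its state $(a',b')$ is known and satisfies $a\le a'\le a+k/2$ and $b\le b'\le b+k/2$. Its pending shortcuts, and its newly settled ones, were all pending in the block. Its range $[\ell_{a'+k/2+1},u_{b'}]$ contains the range of the block. We apply Lemma 6 to the summary of the block, with the newly settled shortcuts as $F$. This gives the required summary, since any concatenation can be cut at the ends of the members of $F$, and these ends lie in $T$.

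If $k=1$, we apply Lemma 6 for the pair $(\ell_{a+1},u_b)$, with $T'=\{0,n\}$ and with the active pending shortcuts as $F$. We answer yes exactly when $(0,n,p)$ is certified.

Apart from its recursive calls, a block costs $O(k\Lambda^4)$. There are $O(\Lambda)$ levels. $\square$

**Theorem 8.** *For any $n$ positive reals and any $p$, there are $O(n^{3/2}\log^2n)$ Pareto pairs. For every fixed $\varepsilon>0$, all of them, and a most uniform partition, can be computed deterministically in $O(n^{7/4+\varepsilon})$ time.*

**Proof.** If $(\mu,\mu)$ is feasible, it is the only Pareto pair. Otherwise Lemmas 1 and 2 give $O(\sqrt n\log n)$ boxes and $Q=O(n^{3/2}\log^2n)$ triples in all. We convert the triples of all boxes to shortcuts together, using Lemma 3 with $\varepsilon/2$ and the bound (3). This takes $O(n^{7/4+\varepsilon})$ time.

Lemma 7 is then applied to each box, in $O(n^{3/2}\log^7n)$ time altogether. It lists $O(n^{3/2}\log^2n)$ feasible pairs, which include every Pareto pair. Sorting removes the dominated ones. We choose a pair minimizing $U-L$ and recover a partition by [10]. $\square$

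## 5. Related models

Theorem 8 applies to any objective that is nonincreasing in the smallest block sum, nondecreasing in the largest, and computable from these two in constant time. Examples are the ratio $U/L$ and weighted ranges.

A better bound holds when the terms are of similar size. Let $x^*=\max_i x_i$, and let $\kappa$ be the largest number of consecutive terms whose sum is at most $x^*$. Then $\kappa\le x^*/\min_i x_i$.

**Theorem 9.** *All Pareto pairs, and a most uniform partition, can be computed deterministically in $O(\kappa n\log^5n)$ time.*

**Proof.** We first show that a Pareto pair $(L,U)$ satisfies $\mu-x^*\le L$ and $U\le\mu+x^*$.

Take $L'>0$ and $U'\ge L'+x^*$. Put $a_0=b_0=0$. Let $a_{j+1}$ be the first point at distance at least $L'$ to the right of $a_j$, and let $b_{j+1}$ be the last point at distance at most $U'$ from $b_j$. The windows $[y_v+L',y_v+U']$ of consecutive points overlap. By induction, as long as $a_j$ exists, the points reached from $0$ by $j$ links with lengths in $[L',U']$ are exactly $a_j,\ldots,b_j$. So $(L',U')$ is feasible if $a_p$ exists and $b_p=n$.

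The point $a_p$ exists if $L'\le L$, by comparison with a partition for $(L,U)$. It also exists if $L'\le\mu-x^*$, since then $y_{a_j}\le j\mu$. Likewise, $b_p=n$ if $U'\ge U$ or $U'\ge\mu+x^*$. Thus $(L,\mu+x^*)$ is feasible, and so is $(\mu-x^*,U)$ when $\mu>x^*$. This proves the claim.

Now put $L_2=U_1=\mu$. Make each link whose length $\lambda$ lies in $[\mu-x^*,\mu+x^*]$ a shortcut, with $\ell=\min\{\lambda,\mu\}$ and $u=\max\{\lambda,\mu\}$. An interval of length $x^*$ contains at most $\kappa+1$ prefix sums, so $N\le2(\kappa+1)n$. Every Pareto pair is realized, and Lemma 7 applies. $\square$

There can be linearly many Pareto pairs even for bounded $\kappa$. Let $n=5m$, $p=3m$ and $\mu=100m$. For $1\le i\le m$, put $a_i=4m+i$ and $b_i=5m+1-i$, and use the prefix sums
$$3\mu(i-1)+\{\mu-2b_i,\ \mu+2a_i,\ 2\mu-b_i,\ 2\mu+a_i,\ 3\mu\}.$$
A partition with all sums within $10m$ of $\mu$ must cut at every multiple of $3\mu$. It must therefore contain, for each $i$, a block of sum $\mu+2a_i$ or $\mu-2b_i$. After either choice, the next two sums can be kept within $5m$ of $\mu$. Hence $(\mu-2b_{k+1},\mu+2a_k)$ is a Pareto pair for each $1\le k<m$.

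We do not know the true maximum number of Pareto pairs, or whether a nearly linear algorithm exists for arbitrary weights. In our algorithm, only the computations of Section 3 take more than $n^{3/2}\log^{O(1)}n$ time.

## References

[1] A. Aggarwal, B. Schieber, T. Tokuyama, Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications, Discrete Comput. Geom. 12 (1994) 263–280.

[2] H. Alt, M. Godau, Computing the Fréchet distance between two polygonal curves, Int. J. Comput. Geom. Appl. 5 (1995) 75–91.

[3] I. Bárány, V.S. Grinberg, Block partitions of sequences, arXiv:1308.2452, 2013.

[4] K. Bringmann, M. Künnemann, A. Nusser, Fréchet distance under translation: conditional hardness and an algorithm via offline dynamic grid reachability, arXiv:1810.10982, 2018.

[5] S. Chi, J. Lian, A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs, arXiv:2611.37194, 2026.

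[6] D. Eppstein, Offline algorithms for dynamic minimum spanning tree problems, J. Algorithms 17 (1994) 237–250.

[7] G.N. Frederickson, S. Zhou, Optimal parametric search for path and tree partitioning, arXiv:1711.00599, 2017.

[8] P.-H. Ho, A. Tamir, B.Y. Wu, Minimum $L_k$ path partitioning—An illustration of the Monge property, Oper. Res. Lett. 36 (2008) 43–45.

[9] A. Karczmarz, M. Włodarczyk, Breaking two barriers for dynamic planar reachability, arXiv:2610.13473, 2026.

[10] M. Lucertini, Y. Perl, B. Simeone, Most uniform path partitioning and its use in image processing, Discrete Appl. Math. 42 (1993) 227–256.

[11] S. Martello, W.R. Pulleyblank, P. Toth, D. de Werra, Balanced optimization problems, Oper. Res. Lett. 3 (1984) 275–278.

[12] N. Megiddo, Combinatorial optimization with rational objective functions, Math. Oper. Res. 4 (1979) 414–424.

[13] B. Schieber, Computing a minimum weight $k$-link path in graphs with the concave Monge property, J. Algorithms 29 (1998) 204–222.

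[14] D.D. Sleator, R.E. Tarjan, A data structure for dynamic trees, J. Comput. Syst. Sci. 26 (1983) 362–391.
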